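\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rb}{\bar\varrho}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The exact rate and the second-order term for $p$-fold integrated
Kolmogorov--Smirnov change-point statistics,\\
with applications to random permutations}
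\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We expand to second order the null distribution of the Kolmogorov--Smirnov
change-point statistic and of its $p$-fold integrated versions. The observations
are real, independent and have a common continuous distribution, $p\geq0$ is
fixed, and weights $(s(1-s))^\gamma$ with $0\leq\gamma<1/2$ are allowed.
The exact rate of convergence is $n^{-1/2}$, whereas strong approximation gives
$n^{-1/2}(\log n)^2$. The second term is obtained by lowering the modulus of the
limiting Gaussian field at $(s,u)$ by $(\varrho(s)+\varrho(u))/\sqrt n$,
where $\varrho$ is an explicit, positive, non-constant function. This follows
from an expansion of the probability that the counting field of a uniform random
permutation stays between a negative and a positive surface of class $C^2$.
We deduce the second term for the Kolmogorov--Smirnov statistic of bivariate
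independence, and the constant term in the mean discrepancy of a random permutation.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $X_1,\dots,X_n$ be independent real random variables with a common
continuous distribution function [d.f.]. For $1\leq k<n$, write $\FF_k^-$ and
$\FF_{n-k}^+$ for the empirical d.f.'s of $X_1,\dots,X_k$ and of
$X_{k+1},\dots,X_n$. Fix an integer $p\geq0$. By Proposition~1.2 of \cite{ABL},
integrating the empirical d.f.\ $\FF_k$ of $k$ observations $p$ times with
respect to itself produces $P_k(\FF_k)$, where
$$
P_k(z):=\frac{1}{(p+1)!}\prod_{i=0}^p\Big(z+\frac ik\Big).
$$

\begin{definition}
Let $0\leq\gamma<1/2$ and $w(s):=(s(1-s))^\gamma$. The \emph{$p$-fold integrated
change-point statistic} is
$$
\sigma_n^{(p,\gamma)}:=\max_{1\leq k<n}\,\sup_{t\in\mathbb{R}}\,
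\frac{k(n-k)}{n^{3/2}\,w(k/n)}\,
\big|P_k(\FF_k^-(t))-P_{n-k}(\FF_{n-k}^+(t))\big|.
$$
\end{definition}

It depends only on the ranks $\pi(1),\dots,\pi(n)$ of the observations, which
form a uniform random permutation. Set
\begin{equation}\label{field}
N(k,l):=\#\{i\leq k:\pi(i)\leq l\},\qquad
\YY_n\Big(\frac kn,\frac ln\Big):=\frac{1}{\sqrt n}\Big(N(k,l)-\frac{kl}{n}\Big)
\quad\text{for}\quad 0\leq k,l\leq n.
\end{equation}
Then $\sigma_n^{(0,0)}=\max|\YY_n|$ is the classical Kolmogorov--Smirnov
change-point statistic; see \cite{CH}, Section~2.6. It has the null distribution
of the supremum statistic of independence of \cite{BKR}. The field $\YY_n$
converges weakly to the tied-down Kiefer process $\KK$.

\cite{ABL}, Theorem~5.1, approximate the $p$-fold integrated change-point process
by a Gaussian one at the rate $(\log n)^2/\sqrt n$, using \cite{KMT}. This method
bounds the distance between the d.f.\ of the unweighted statistic and its limit
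by $\OO((\log n)^2/\sqrt n)$. We know of no better published bound, even for
$p=\gamma=0$. Uniform couplings cannot reach the order $n^{-1/2}$, since they
already lose a factor $\log n$ for the ordinary empirical process.

Much more is known for suprema over one parameter. The term of order $n^{-1/2}$
in the one-sample problem goes back to \cite{Smirnov}. For further expansions,
including the two-sample problem, see \cite{Hodges}, \cite{GKS} and \cite{GNU}.
\cite{Sieg79} explained such terms by the overshoot of a random walk, and curved
boundaries are treated by \cite{Keener}. For random fields, \cite{HS} and
\cite{Sieg88} obtained tail approximations with one overshoot factor for each
coordinate. These concern large deviations, not fixed levels. The bounds of
\cite{BJ} for permutation processes require smooth functionals. The
high-dimensional central limit theorems of \cite{FKLZ} contain logarithms and
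require a non-degeneracy which fails for neighboring values of $\YY_n$.

The aim of this paper is to find the term of order $n^{-1/2}$ at fixed levels.
With $g(s,u):=u^p/(p!\,w(s))$, we prove that, uniformly in $x>0$,
$$
\PP\big\{\sigma_n^{(p,\gamma)}\leq x\big\}
=\PP\bigg\{\sup_{0<s,u<1}g(s,u)\Big(|\KK(s,u)|
-\frac{\varrho(s)+\varrho(u)}{\sqrt n}\Big)\leq x\bigg\}+\OO(n^{-1/2-\kappa}),
$$
where $\kappa>0$ and $\varrho$ is given by (\ref{rho}). The correction depends on
where the maximum occurs: for instance, $\varrho(1/2)=1/4$ and $\varrho(1/3)=2/9$.

The proof has three parts. First, we replace the maximum over all $(k,l)$ by a
maximum over a sparse random grid. This is done by a bijection which rearranges
the permutation locally. Its source is the regrouping of Wiener--Hopf factors by
which \cite{AI} compare continuous and Poisson observation of a L\'evy process.
Second, we prove an Edgeworth expansion on the grid. We use Gaussian
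interpolation and, in the spirit of \cite{Bonis}, integrate by parts so that a
single derivative remains on the test function. Third, we compare sample sizes of
the same order and deduce that the coefficients, which depend on the grid, converge.

Section~\ref{secmain} states the expansion for general boundaries.
Section~\ref{seccp} applies it to the change-point problem, and
Section~\ref{secperm} to independence tests and random permutations. The proofs
are gathered in Section~\ref{secproofs}. The Appendix lists some questions left open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Second-order approximation}\label{secmain}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Some processes}

The tied-down Kiefer process $\KK$, or Brownian pillow, is the continuous
centered Gaussian process on $[0,1]^2$ with covariance
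$(s\wedge s'-ss')(u\wedge u'-uu')$. For $u\in(0,1)$, let $S_k(u)$ be the random
walk whose steps equal $1-u$ with probability $u$ and $-u$ otherwise. Put
$v(u):=\sqrt{u(1-u)}$.

\begin{proposition}\label{proprho}
For $0<u<1$, the limit
\begin{align}
\varrho(u)&:=\lim_{j\to\infty}\Big(v(u)\sqrt{2j/\pi}-\EE\max_{0\leq k\leq j}S_k(u)\Big)
\nonumber\\
&\phantom{:}=\lim_{j\to\infty}\bigg(v(u)\sqrt{2j/\pi}
-\sum_{k=1}^j\binom{k-1}{\lfloor ku\rfloor}
u^{\lfloor ku\rfloor+1}(1-u)^{k-\lfloor ku\rfloor}\bigg)\label{rho}
\end{align}
exists. The function $\varrho$ is continuous, $\varrho(1-u)=\varrho(u)$, and
$0<\inf\varrho\leq\sup\varrho<\infty$. Moreover, $\varrho(1/j)=(j+1)/(6j)$ for
every integer $j\geq2$.
\end{proposition}

We set $\varrho(0)=\varrho(1)=0$ and $\rb(s,u):=\varrho(s)+\varrho(u)$.

\subsection{Band probabilities}

\begin{definition}
A \emph{band} is a pair $b=(b^+,b^-)$, each component being a positive $C^2$
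function on $[0,1]^2$ or the constant $+\infty$. We write $b\in\mathcal{B}(A,n)$
if each finite component is at least $(\log n)^{-A}$ and has partial derivatives
of orders one and two bounded by $(\log n)^A$. We set
$$
\Pi_n(b):=\PP\big\{-b^-\leq\YY_n\leq b^+\text{ at all points }(k/n,l/n)\big\},
\qquad
\Pi(b):=\PP\{-b^-\leq\KK\leq b^+\}.
$$
\end{definition}

A fixed band belongs to $\mathcal{B}(1,n)$ for large $n$. Adding a function to a
band means adding it to both components, and we keep the notation $\Pi$ when the
result is not smooth. Throughout, $\|\cdot\|$ is the supremum norm and
$\kappa:=1/2000$.

\begin{theorem}\label{main}
For every band $b$, the limit
$\mathcal{D}(b):=\lim_{h\downarrow0}(\Pi(b+h\rb)-\Pi(b))/h$ exists, and there is
a real number $\Sk(b)$ with the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item For every $A\geq1$, uniformly in $b\in\mathcal{B}(A,n)$,
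\begin{align}
\Pi_n(b)&=\Pi\Big(b+\frac{\rb}{\sqrt n}\Big)+\frac{\Sk(b)}{\sqrt n}
+\OO(n^{-1/2-\kappa})\label{main1}\\
&=\Pi(b)+\frac{\mathcal{D}(b)+\Sk(b)}{\sqrt n}+\OO(n^{-1/2-\kappa}).\label{main2}
\end{align}
\item $\Sk(b^-,b^+)=-\Sk(b^+,b^-)$. We have $\Sk(b)=0$ if $b^+=b^-$, and also if
$b^+$ and $b^-$ are both invariant under $s\mapsto1-s$.
\item $\Sk(b)=\OO(n^{-\kappa})$, uniformly over the $b\in\mathcal{B}(A,n)$ with
finite components such that $\|b^+-b^-\|\leq(\log n)^A/\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The term $\Sk(b)$ accounts for skewness. It is obtained as a limit of the usual
third-cumulant Edgeworth terms; see (\ref{skew}). The two summands of $\rb$ come
from the two directions: near $(s,u)$, the field $\sqrt n\,\YY_n$ moves like
$S_k(u)$ in the first direction and like $S_k(s)$ in the second.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
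\section{The change-point problem}\label{seccp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For $h\geq0$ and $x>0$, put
$$
G(x,h):=\PP\Big\{\sup_{0<s,u<1}g(s,u)\big(|\KK(s,u)|-h\rb(s,u)\big)\leq x\Big\},
\qquad G(x):=G(x,0).
$$

\begin{theorem}\label{thcp}
Fix $p\geq0$ and $\gamma\in[0,1/2)$, and let the observations be independent with
a common continuous d.f. The limit $G_1(x):=\lim_{h\downarrow0}(G(x,h)-G(x))/h$
exists, is bounded in $x$, and is strictly positive for every $x>0$. Uniformly in $x>0$,
$$
\PP\big\{\sigma_n^{(p,\gamma)}\leq x\big\}
=G\big(x,n^{-1/2}\big)+\OO(n^{-1/2-\kappa})
=G(x)+\frac{G_1(x)}{\sqrt n}+\OO(n^{-1/2-\kappa}).
$$
\end{theorem}

The next statement is immediate.

\begin{corollary}
Under the same assumptions,
$$
\lim_{n\to\infty}\sqrt n\,\sup_{x>0}
\big|\PP\{\sigma_n^{(p,\gamma)}\leq x\}-G(x)\big|=\|G_1\|\in(0,\infty).
$$
At every fixed level, the test calibrated by $G$ is conservative for large $n$,
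with a level error of exact order $n^{-1/2}$.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Independence tests and random permutations}\label{secperm}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Take $n$ independent copies of a pair whose components are independent and have
continuous d.f.'s. Let $\mathbb{H}_n$ be the joint empirical d.f.\ and
$\mathbb{U}_n,\mathbb{V}_n$ its marginals. Set
$\Delta_n(s,u):=\sqrt n\,(\mathbb{H}_n(s,u)-\mathbb{U}_n(s)\mathbb{V}_n(u))$.

\begin{corollary}\label{corind}
Uniformly in $x>0$,
$$
\PP\{\sup|\Delta_n|\leq x\}=\PP\big\{\sup\big(|\KK|-\rb/\sqrt n\big)\leq x\big\}
+\OO(n^{-1/2-\kappa}).
$$
For each fixed $x>0$, the same holds with both absolute values removed.
\end{corollary}

\begin{corollary}\label{corperm}
Let $(\tau_1,\tau_2)$ be the almost surely unique maximizer of $|\KK|$. For a
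uniform random permutation,
$$
\EE\max_{k,l}\Big|N(k,l)-\frac{kl}{n}\Big|
=\sqrt n\;\EE\|\KK\|-2\,\EE\varrho(\tau_1)+o(1).
$$
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mathematical developments}\label{secproofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Conventions and some bounds}

Fix $A$. Let $m$ be a large integer and let $m\leq n\leq4m$. The auxiliary
parameters depend on $m$ and not on $n$:
$$
Q:=m^{1/1800},\quad \ell:=Q^{60}=m^{1/30},\quad q:=\lfloor m/\ell^2\rfloor,\quad
a:=(\log m)^{-2A-4},\quad J:=[a,1-a]^2.
$$
The letter $L$ denotes a quantity $C(\log m)^C$, where $C$ may change from line
to line and depends only on $A$ (and on $p,\gamma$ in Section~\ref{proofcp}).
A quantity is \emph{negligible} if it is $\OO(m^{-K})$ for every $K$. An event
holds \emph{with overwhelming probability} [w.o.p.] if its complement has
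negligible probability. All the integrands below have polynomially bounded second
moments, so such complements may be discarded. Distances in the square are taken
in the maximum norm.

By the inequality of \cite{Hoeffding} for sampling without replacement, w.o.p.,
\begin{equation}\label{hoeff}
\Big|\sum_{i\in I}\big(\one_{\{\pi(i)\leq l\}}-l/n\big)\Big|\leq\sqrt{\#I}\,\log m
\quad\text{for all $l$ and all intervals $I$,}
\end{equation}
and likewise for $\pi^{-1}$. The usual Gaussian maximal inequality gives, w.o.p.,
\begin{equation}\label{modulus}
|\KK(t)-\KK(t')|\leq C\sqrt r\,\log m\quad\text{whenever}\quad
|t-t'|\leq r,\ r\geq m^{-2}.
\end{equation}
In particular, $|\KK|\leq\frac14(\log m)^{-A}$ outside $J$, w.o.p. An infinite
component of a band can be replaced by $\log m$ at negligible cost. Up to the end
of Section~\ref{secgrid}, bands are finite, bounded below by
$b_0:=\frac12(\log m)^{-A}$, and have first and second derivatives bounded by $L$.

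We realize $\pi$ by independent uniform points $(U_i,V_i)$, $i\leq n$, of the
square: $\pi(k)$ is the rank of the $V_i$ attached to the $k$th smallest $U_i$.
The map $\Phi(s,u):=(\mathbb{U}_n(s),\mathbb{V}_n(u))$ sends the square onto the
points $(k/n,l/n)$. Let $\alpha_1,\alpha_2$ be the marginal empirical processes.
Expanding $\mathbb{H}_n-\mathbb{U}_n\mathbb{V}_n$, we get
\begin{equation}\label{repr}
\YY_n(\Phi(s,u))=\alpha^\circ(s,u)-\frac{\alpha_1(s)\alpha_2(u)}{\sqrt n},
\quad
\alpha^\circ(s,u):=\frac1{\sqrt n}\sum_{i=1}^n
(\one_{\{U_i\leq s\}}-s)(\one_{\{V_i\leq u\}}-u).
\end{equation}
By \cite{Tusnady} (see also \cite{CLB}), the bivariate uniform empirical process
$\alpha$ can be coupled with a Brownian bridge $\mathbb{B}$ on the square so that
$\PP\{\sqrt n\|\alpha-\mathbb{B}\|>(C\log n+x)\log n\}\leq Ce^{-x/C}$ for all $x>0$.
The marginals $\mathbb{B}_1,\mathbb{B}_2$ and the pillow
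$\KK=\mathbb{B}-u\mathbb{B}_1-s\mathbb{B}_2$ are independent. Using also
Bernstein's inequality, we have, w.o.p.,
\begin{equation}\label{coupling}
\begin{gathered}
\|\alpha^\circ-\KK\|+\|\alpha_1-\mathbb{B}_1\|+\|\alpha_2-\mathbb{B}_2\|
+\|\YY_n\circ\Phi-\KK\|+\|\Phi-\mathrm{id}\|\leq L/\sqrt n,\\
|\Phi(t)-\Phi(t')|\leq2|t-t'|+L/n\quad\text{for all }t,t'.
\end{gathered}
\end{equation}

Finally, $T_1$ and $T_2$ each consist of $q$ independent uniform points of
$[0,1]$, and $E$ is a standard exponential variable. They are independent of one
another and of everything above. For $S\subset[0,1]^2$, let $\Pi_n(b;S)$ be the
probability that $-b^-\leq\YY_n\leq b^+$ on $\Phi(S)$. When $b$ or $S$ is random,
this probability is also averaged over them.

\subsection{Proof of Proposition~\ref{proprho}}

Write $v=v(u)$ and $S_k=S_k(u)$. We use Kac's formula
$\EE\max_{k\leq j}S_k=\sum_{k=1}^j\EE S_k^+/k$ \citep{Spitzer} and de Moivre's
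formula $\EE S_k^+=kv^2\,\PP\{\mathrm{Bin}(k-1,u)=\lfloor ku\rfloor\}$ \citep{DZ}.
They show that the two sequences in (\ref{rho}) coincide. By Stirling's formula
and the bound $\EE S_k^+\leq v\sqrt k$,
$$
e_k(u):=\EE S_k^+-v\sqrt{k/(2\pi)}\quad\text{satisfies}\quad
|e_k(u)|\leq C\min\big(v\sqrt k,\,1/(v\sqrt k)\big).
$$
Hence the limit exists and equals $-v\zeta(1/2)/\sqrt{2\pi}-\sum_ke_k(u)/k$, which
is bounded in $u$. It is symmetric because $\EE S_k^+=\EE S_k^-$. Building the
walks from common uniform variables gives $|e_k(u)-e_k(u')|\leq2\sqrt{k|u-u'|}$.
Splitting the series at $k=|u-u'|^{-1/2}$, we obtain
\begin{equation}\label{holder}
|\varrho(u)-\varrho(u')|\leq C|u-u'|^{1/4}/\min(v(u),v(u')).
\end{equation}

Let $\eps=\pm$ and $\lambda>0$. Let $\delta$ be the maximum of $-\eps S_k$ up to
an independent time which is at least $k$ with probability $e^{-\lambda k}$.
Since $\sum_{k\geq1}e^{-\lambda k}k^{-1/2}=\sqrt{\pi/\lambda}+\zeta(1/2)+\OO(\lambda)$,
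\begin{equation}\label{meandelta}
\EE\delta=\sum_{k\geq1}e^{-\lambda k}\,\frac{\EE S_k^+}{k}
=\frac{v}{\sqrt{2\lambda}}-\varrho(u)+\OO(\sqrt\lambda/v).
\end{equation}
Define $\vartheta>0$ by $\EE e^{-\vartheta\eps S_1}=e^\lambda$, and let
$\widetilde\EE$ refer to the exponentially tilted walk. If $R_x\in(0,1]$ is its
overshoot over $x\geq0$, the change of measure gives
\begin{equation}\label{tilt}
\PP\{\delta>x\}=e^{-\vartheta x}\psi(x),\qquad
\psi(x):=\widetilde\EE\,e^{-\vartheta R_x}\in[1-\vartheta,1].
\end{equation}
For fixed $u$ and $\lambda\to0$, the cumulant expansion yields
$1/\vartheta=v/\sqrt{2\lambda}-\eps(1-2u)/6+o(1)$. As $\EE\delta\leq1/\vartheta$
for both signs, $\varrho(u)\geq|1-2u|/6$. If $u=1/j$ and $\eps=+$, the walk lives
on $u\mathbb{Z}$ and moves up only by $u$. Then
$\EE\delta=u/(e^{\vartheta u}-1)=1/\vartheta-u/2+o(1)$, whence
$\varrho(u)=(1+u)/6$. In particular $\varrho(1/2)>0$, and $\inf\varrho>0$ by
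continuity. \hfill$\Box$

\subsection{The maximum of the killed walk}

From now on $e^{-\lambda}=n/(n+q)$. Put $\mu(u):=v(u)\sqrt{n/(2q)}$ and define
$r_{u,\eps}$ on $\mathbb{R}$ by
$$
\PP\{\delta\leq x\}=\big(1-e^{-x/\mu(u)}\big)_++r_{u,\eps}(x).
$$
It vanishes for $x<0$. Call $u$ \emph{generic} if $|u-i/j|>Q^{-12}$ for all
fractions with $1\leq j\leq Q$.

\begin{lemma}\label{depth}
Let $u,u'\in[a/2,1-a/2]$. Then
$$
|r_{u,\eps}(x)|\leq\frac L\ell\,e^{-x/(2\mu(u))}\quad\text{for }x\geq0,\qquad
\int r_{u,\eps}(x)\,dx=\varrho(u)+\OO(L/\ell).
$$
If $u$ is generic, $|u-u'|\leq L/\sqrt n$, $x\geq\sqrt\ell$ and $|x-x'|\leq L$, then
$|r_{u,\eps}(x)-r_{u',\eps}(x')|\leq L/(\ell Q)$.
\end{lemma}

\begin{proof}
We have $\ell/L\leq\mu\leq\ell$ and $\vartheta\mu=1+\OO(L/\ell)$. The first two
claims follow from (\ref{tilt}) and (\ref{meandelta}).

For the third, let first $u'=u$. The derivative of $e^{-\vartheta x}-e^{-x/\mu}$
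is $\OO(L/\ell^2)$, so it suffices to prove $|\psi(x)-\psi(x')|\leq L\vartheta/Q$.
Dirichlet's theorem gives a reduced fraction, with denominator $d\leq Q^{12}$,
within $1/(dQ^{12})$ of $u$. Genericity forces $d>Q$. The multiples $iu$,
$0\leq i<d$, therefore meet every interval of length $3/Q$ modulo~$1$. Choose such
an $i$ and an integer $k$, with $|k|\leq Q^{12}+L$, for which
$$
x'':=x-\eps iu+k\in[x'-3/Q,\,x'].
$$
Since $e^{-\vartheta x}\psi(x)$ is nonincreasing,
$\psi(x')\leq\psi(x'')+C\vartheta/Q$. Let $j=\lfloor\sqrt\ell/2\rfloor$. The walk
cannot pass $x$ or $x''$ within $i+j$ steps, so
$$
\psi(x)=\widetilde\EE\,\psi(x+\eps S_{i+j}),\qquad
\psi(x'')=\widetilde\EE\,\psi(x''+\eps S_j).
$$
The two arguments lie in the same coset of $\mathbb{Z}$. Up to a common constant,
each is $\eps$ times a binomial variable with $j$ trials, shifted by an
independent integer of size at most $i+|k|$. That binomial law is unimodal, with
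largest atom at most $L/\sqrt j$. The total variation distance is thus at most
$L(i+|k|)/\sqrt j\leq LQ^{-3}$. As $\psi$ oscillates by at most $\vartheta$, we get
$\psi(x')\leq\psi(x)+L\vartheta/Q$. The reverse inequality is proved in the same way.

For $u'\neq u$, use common uniform variables and a common lifetime, which is at
most $L\ell^2$ w.o.p. Since $\sqrt n\asymp\ell^{15}$, the two maxima differ by at
most $\ell^{-12}$, except with probability $\ell^{-12}$. So, up to
$\OO(\ell^{-2})$, $r_{u',\eps}(x')$ lies between $r_{u,\eps}(x'-\ell^{-12})$ and
$r_{u,\eps}(x'+\ell^{-12})$, and the first case applies.
\end{proof}

\subsection{Near-maximizers of the Brownian pillow}

Let $S\subset[0,1]^2$ be closed and nonempty. A \emph{site} is a pair
$(t,\eps)\in S\times\{+,-\}$, and its \emph{value} is $\eps\KK(t)-b^\eps(t)$. Let
$M$ be the largest value and $(\tau,\eps_*)$ the lexicographically first site
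attaining it. A function of $(t,\eps)$ is \emph{regular} if it is bounded by $L$
and, on $J$, is $\frac14$-H\"older in $t$ with constant $L$. By (\ref{holder}),
$\varrho(s)$ and $\varrho(u)$ are regular.

\begin{lemma}\label{gauss}
Let $x,y,r\in[m^{-2},1/Q]$.
\begin{enumerate}[label={\rm(\alph*)}]
\item $\PP\{|M|\leq x\}\leq Lx$.
\item The probability that $|M|\leq x$ and that two sites with values at least
$M-y$ have opposite signs or are at distance at least $r$ is at most $Lxy/\sqrt r$.
\item Let $S=[0,1]^2$ and $u_0\in[0,1]$. The probability that $|M|\leq x$ and that
a site on the line $u=u_0$ has value at least $M-y$ is at most $Lx\sqrt y$.
\item There is a measure $\nu_{S,b}$ on $J\times\{+,-\}$, of mass at most $L$ and
depending only on $S,b,m,A$, such that
$$
\EE\,F(M,\tau,\eps_*)=\iint F(z,t,\eps)\,dz\,d\nu_{S,b}(t,\eps)+\OO(Lx^2\|F\|)
$$
for bounded measurable $F$ vanishing when $|z|>x$. If $b^+=b^-$, it is invariant
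under change of sign. We write $\nu_b$ when $S=[0,1]^2$.
\item Suppose $S$ is a product of two sets meeting every subinterval of $[0,1]$
of length $L/q$, and $\|b'-b\|\leq L/\sqrt q$. Then
$\nu_{S,b'}(c)=\nu_b(c)+\OO(L/Q)$ for regular $c$.
\item For regular $c$ and $\frac12m^{-1/2}\leq h\leq m^{-1/2}$, we have
$\Pi(b+hc)=\Pi(b)+h\,\nu_b(c)+\OO(Lh^{5/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sites outside $J$ have values at most $-b_0/2$ w.o.p. We may therefore replace
$S$ by $S\cap J$, which we assume to be nonempty.

The Cameron--Martin norm of a smooth function $\eta$ vanishing on the boundary is
$\|\partial_s\partial_u\eta\|_{L^2}$. Take such a function $\chi$, equal to $1$ on
$J$, with derivatives up to order two bounded by $L$. Then $\KK=\KK'+Z\chi$, where
$Z$ is centered normal and independent of $\KK'$. The density $\varphi$ of $Z$
satisfies $\|\varphi\|+\|\varphi'\|\leq L$. Let $m^\pm$ be the maximum of
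$\pm\KK'-b^\pm$ on $S$, attained first at $\tau^\pm$. The largest value of sign
$\pm$ is $m^\pm\pm Z$, which proves (a). The set $\mathcal{N}_y^\pm$ of points
whose value of sign $\pm$ is within $y$ of $m^\pm\pm Z$ does not depend on $Z$.
We claim that
\begin{equation}\label{three}
\PP\{|m^++m^-|\leq3x\}\leq Lx,\qquad
\PP\{\operatorname{diam}\mathcal{N}_y^\pm\geq r\}\leq Ly/\sqrt r,
\end{equation}
and that, when $S=J$,
\begin{equation}\label{line}
\PP\{\mathcal{N}_y^\pm\text{ meets the line }u=u_0\}\leq L\sqrt y.
\end{equation}

The variable $m^++m^-$ is a convex function of $\KK$, so its d.f.\ is log-concave
\citep{Borell}. At $-b_0$ this d.f.\ is at least $\PP\{\|\KK\|\leq b_0/2\}\geq e^{-L}$.
For the last bound, expand $\KK$ in the tensor Schauder basis, and require the
standard normal coefficient of each dyadic rectangle $R$ to be at most
$cb_0|R|^{-1/4}$ in modulus. By concavity, the logarithm of the d.f.\ has slope at
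most $L$ to the right of $-b_0/2$. This gives the first part of (\ref{three}).

For the second part, suppose that two points of $\mathcal{N}_y^+$ differ by at
least $r$ in, say, the first coordinate. Cut $[0,1]$ into equal intervals $I_i$ of
length between $r/4$ and $r/3$. Mark each index independently with probability
$1/2$, and let $\mathcal{I}$ be the set of marked indices with no marked neighbor.
Both points lie over intervals indexed by $\mathcal{I}$ with probability at least
$2^{-6}$. Let $\eta_i$ be smooth, equal to $1$ on $I_i$, zero outside
$I_{i-1}\cup I_i\cup I_{i+1}$, with $|\eta_i'|\leq C/r$. The squared
Cameron--Martin norm of $\chi\sum_ic_i\eta_i(s)$ is at most $(L/r)\sum_ic_i^2$.
Hence the covariance of $\KK$ dominates that of $\sqrt{r/L}\,\chi\sum_iZ_i\eta_i$,
the $Z_i$ being independent standard normal, and this process can be split off as
an independent summand. Given $\mathcal{I}$ and the other summand, the maxima
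$\xi_i$ of $\KK-b^+$ over the nonempty sets $S\cap(I_i\times[0,1])$,
$i\in\mathcal{I}$, are independent normal variables of variance $r/L$. Let
$\xi_i^*:=\max_{j\neq i}\xi_j$. The standard normal hazard rate is at most $L$ on
$(-\infty,\log m]$, so, up to a negligible term,
$$
\sum_i\PP\{\xi_i^*\leq\xi_i\leq\xi_i^*+y\}
\leq\frac{Ly}{\sqrt r}\sum_i\PP\{\xi_i\geq\xi_i^*\}=\frac{Ly}{\sqrt r}.
$$
This completes the proof of (\ref{three}).

For (\ref{line}), assume by symmetry that $u_0\leq1/2$. Condition on
$\KK(\cdot,u_0)$ and let $(s_*,u_0)$ maximize $\KK-b^+$ on the part of the line
lying in $J$. For $u\geq u_0$, $\KK(s_*,u)$ is a Brownian bridge with variance
parameter $v(s_*)^2\geq a/2$. On $[u_0,u_0+y]$ it differs w.o.p.\ by at most $Ly$
from a Brownian motion. On the event in (\ref{line}), this motion rises by at most
$Ly$ during a time $y$. By the reflection principle this has probability at most
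$L\sqrt y$.

If sites of both signs have values at least $M-y$ and $|M|\leq x$, then
$|m^++m^-|\leq3\max(x,y)$, and given $\KK'$ the variable $Z$ lies in a set of
measure $C\min(x,y)$. This has probability at most $Lxy$. For sites of one sign,
multiply the bounds (\ref{three}) and (\ref{line}) by
$\PP\{|m^\pm\pm Z|\leq x\mid\KK'\}\leq Lx$. This proves (b) and (c).

Integrating out $Z$ gives
$$
\EE\,F(M,\tau,\eps_*)=\sum_\eps\EE\int F(z,\tau^\eps,\eps)\,
\varphi(z-m^\eps)\,\one_{\{m^++m^-<2z\}}\,dz.
$$
By (\ref{three}), setting $z=0$ in the last two factors costs $Lx^2\|F\|$. So (d)
holds with
$$
\nu_{S,b}(c):=\sum_\eps\EE\big[c(\tau^\eps,\eps)\,\varphi(m^\eps)\,
\one_{\{m^++m^-<0\}}\big].
$$
In (e), by (\ref{modulus}), the $m^\eps$ change by at most $y:=L/\sqrt q$. By
(\ref{three}), the indicator changes with probability at most $Ly$, and
$\tau^\eps$ moves by more than $y$ with probability at most $L\sqrt y$. The total
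change is $\OO(Ly^{1/4})$.

In (f), only the event $|M|\leq Lh$ matters. By (b) with $r=h$, outside an event
of probability $Lh^{3/2}$, the largest value for the band $b+hc$ then equals
$M-hc(\tau,\eps_*)+\OO(Lh^{5/4})$. Now apply (d).
\end{proof}

\subsection{Thinning one coordinate}

Fix a smooth function $\tilde v$ on $[0,1]$, equal to $v$ on $[a/2,1-a/2]$, with
$1/L\leq\tilde v\leq1$ and with two derivatives bounded by $L$.

\begin{proposition}\label{thin}
Let $S_2$ be $[0,1]$ or $T_2$. Then
$$
\Pi_n\big(b;[0,1]\times S_2\big)
=\Pi_n\Big(b-\frac{E\,\tilde v(u)}{\sqrt{2q}};\,T_1\times S_2\Big)
+\frac{\nu_b(\varrho(u))}{\sqrt n}+\OO\Big(\frac{L}{Q\sqrt n}\Big).
$$
By symmetry, the same holds with the two coordinates exchanged.
\end{proposition}

\begin{proof}
List the $U_i$ and the points of $T_1$ in increasing order. Write the rank of
$V_i$ for $U_i$, and a star for each point of $T_1$. The resulting \emph{word} is a
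uniform arrangement of the numbers $1,\dots,n$ and of $q$ stars. It is independent
of the set of \emph{columns} $\mathcal{C}:=n\mathbb{V}_n(S_2)$. Let $k_j$ count the
numbers among the first $j$ letters. For $0\leq j\leq n+q$, $l\in\mathcal{C}$ and
$\eps=\pm$, set
$$
Z(j,l,\eps):=\eps\big(N(k_j,l)-k_jl/n\big)-\sqrt n\,b^\eps(k_j/n,l/n).
$$
Let $M_0$ be the maximum of $Z$. Let $M_1$ be its maximum over the positions $j$
of stars, attained at $(j_*,l_*,\eps_1)$. The left-hand side of the proposition
is $\PP\{M_0\leq0\}$. Put $h:=\ell(\log m)^3$. W.o.p., runs without a star have
length at most $\ell^2(\log m)^2$, so $0\leq M_0-M_1\leq h/2$ by (\ref{hoeff}).

\smallskip
\emph{Step 1: a bijection.}
Cut the word into \emph{blocks} at the positions belonging to an independent
uniform residue class modulo $\lceil\ell^8\rceil$. For the block following position
$j_0$, let $(l_0,\eps_0)$ be the first maximizer of $Z(j_0,\cdot,\cdot)$. Define a
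walk $X$ along this block: a number $i$ gives the step
$\eps_0(\one_{\{i\leq l_0\}}-l_0/n)$ and a star gives the step $0$.

A \emph{period} is the part of the block which follows one star and ends with the
next. Split each period at the first position where $X$ reaches its maximum over
the period, the starting position included. This writes the periods as
$A_1D_1,\dots,A_KD_K$. An \emph{ascent} $A_k$ is a possibly empty word without
stars whose sum $a_k$ exceeds all its earlier partial sums. A \emph{descent} $D_k$
ends with its only star and has nonpositive partial sums; its sum is $-\delta_k$.
Conversely, any ascent followed by any descent is a period which splits at the junction.

Let $K_0:=\lceil\ell^3\rceil$ and let $\iota$ be independent and uniform on
$\{1,\dots,K_0\}$. In every block with $K\geq\iota$, replace
$A_\iota D_\iota,\dots,A_KD_K$ by
$$
A_\iota D_{\iota+1},\ \dots,\ A_{K-1}D_K,\ A_KD_\iota.
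$$
The letters of each block are only permuted, so all the pairs $(l_0,\eps_0)$ are
unchanged. For fixed $\iota$, blocks and $\mathcal{C}$, the map is therefore a
bijection on words, inverted by the opposite cyclic shift. Marking the new objects
with a tilde, we get $\PP\{M_0\leq0\}=\PP\{\widetilde M_0\leq0\}$. If the $k$th old
period ends at position $e_k$, then, for $\iota\leq k\leq K$, the maximum of
$\widetilde X$ over the $k$th new period is
\begin{equation}\label{key}
X(e_{\iota-1})+\sum_{i=\iota}^ka_i-\sum_{i=\iota+1}^k\delta_i=X(e_k)+\delta_\iota.
\end{equation}

The letters read up to the end of period $k$ differ, between the two words, by
the exchange of $D_\iota$ and $D_{k+1}$ (by nothing if $k=K$). Hence the first $j$
letters of the two words always differ by a bounded number of runs of the old
word, of length $\OO(\ell^2(\log m)^2)$. By (\ref{hoeff}),
$\|\widetilde Z-Z\|\leq h/2$ w.o.p. Thus $\widetilde M_0$ has the sign of $M_1$,
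unless $|M_1|\leq2h$. In that case we call the word \emph{critical}. By
(\ref{coupling}) and Lemma~\ref{gauss}(a), this has probability at most $L\ell/\sqrt n$.

\smallskip
\emph{Step 2: good words.} Call a critical word \emph{good} if the following hold.
\begin{enumerate}[label=(\roman*)]
\item All triples with $Z\geq-5h$ lie in one block, at least $\ell^6$ positions
from its ends.
\item All triples with $Z\geq-\ell^3h$ satisfy $\eps=\eps_1$,
$|l-l_*|\leq\ell^{12}$ and $l/n\in[a/2,1-a/2]$.
\item The block in (i) contains no number within $\ell^{12}$ of $l_*$.
\end{enumerate}
We claim that critical words which are not good have probability at most
$L/(\ell\sqrt n)$. Use (\ref{coupling}) and Lemma~\ref{gauss}(b) on
$[0,1]\times S_2$, with $x=Ch/\sqrt n$. The choice $y=C\ell^3h/\sqrt n$,
$r=\ell^{12}/(4n)$ gives (ii). The choice $y=Ch/\sqrt n$, $r=\ell^6/(4n)$ shows,
with the same exceptional probability, that the points $(k_j,l)$ where $Z\geq-5h$
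form a set of diameter at most $\ell^6$. W.o.p.\ they then span $\OO(\ell^6)$
positions, and the random cuts violate (i) with conditional probability $\OO(\ell^{-2})$.

For (iii), note that a uniform permutation conditioned on $\pi(i)=l$ is obtained
from a uniform permutation $\pi^\circ$ by at most one transposition. This changes
$N$ by at most $1$. Suppose that the diameter bound holds and that the pair
$(i,l)$ violates (iii). Then $\pi^\circ$ has $|M_0|\leq4h$, and $(i,l)$ lies in a
rectangle of sides $C\ell^8$ and $C\ell^{12}$ around its maximizer. Summing over
$(i,l)$, with $\PP\{\pi(i)=l\}=1/n$, we get the bound
$C\ell^{20}n^{-1}\cdot L\ell/\sqrt n$. The claim follows.

\smallskip
\emph{Step 3: the new maximum.}
Let the word be good and consider the block in (i). By (\ref{hoeff}),
$Z(j_0,l_*,\eps_1)\geq-\ell^3h$, so $(l_0,\eps_0)$ satisfies (ii). By (iii), each
number of the block lies on the same side of all the columns $l$ with
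$|l-l_*|\leq\ell^{12}$. For these columns and for $j$ in the block,
$$
Z(j,l,\eps_0)=Z(j_0,l,\eps_0)+X(j)+\OO\big(\ell^{20}/n+L\ell^8/\sqrt n\big).
$$
The same holds for $\widetilde Z$ and $\widetilde X$, with the same first term,
and the error is $\OO(\ell^{-6})$. The maximizers defining $M_1$ and
$\widetilde M_0$ have $Z\geq-5h$. They thus involve these columns, and by (i) they
lie in the stretch occupied by periods $\iota,\dots,K$, which misses only
$\OO(L\ell^5)$ positions at each end of the block. Maximizing over columns and
periods, and using (\ref{key}), we obtain
\begin{equation}\label{newmax}
|\widetilde M_0-M_1-\delta_\iota|\leq\ell^{-5}.
\end{equation}

\smallskip
\emph{Step 4: averaging over $\iota$.}
W.o.p., the empirical d.f.\ of $\delta_1,\dots,\delta_{K_0}$ is uniformly within
$L\ell^{-3/2}$ of the d.f.\ of $\delta$ with parameters $u_0:=l_0/n$ and $\eps_0$.
To see this, fix $j_0,l_0,\eps_0$, and classify the letters as stars, numbers at
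most $l_0$, or larger numbers. The sequence of classes is a sequence of independent
trials conditioned on its most likely counts, an event of probability at least
$(n+q+1)^{-2}$. For independent trials the periods are independent, and by time
reversal each $\delta_k$ has the law of $\delta$. The inequality of \cite{DKW} and
a union bound give the assertion.

Given a good word, $\PP\{\widetilde M_0\leq0\}$ therefore lies, by (\ref{newmax})
and up to $\OO(L\ell^{-3/2})$, between the two numbers
$$
\big(1-e^{M_1/\mu(u_0)}\big)_++r_{u_0,\eps_0}(-M_1\pm\ell^{-5}).
$$
Lowering the band by $E\tilde v(u)/\sqrt{2q}$ adds at most $h$ to $Z$, w.o.p. It
does not change the sign of $M_1$ for a non-critical word. For a good word it adds
$E\mu(u_0)+\OO(\ell^{-5})$ to $M_1$, by (ii). The lowered band then holds at the
stars with conditional probability $(1-e^{M_1/\mu(u_0)})_++\OO(\ell^{-5})$.
Altogether, the difference of the two probabilities in the proposition lies, up to
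$\OO(L/\sqrt{\ell n})$, between the two numbers
\begin{equation}\label{corr}
\EE\big[r_{u_0,\eps_0}(-M_1\pm\ell^{-5});\ \text{the word is good}\big].
\end{equation}

\smallskip
\emph{Step 5: the correction term.}
Let $M$, $\tau=(\tau_1,\tau_2)$ and $\eps_*$ refer to the coupled pillow on
$T_1\times S_2$. By (\ref{coupling}), $|M_1-\sqrt n\,M|\leq L$. For a good word,
(ii) gives $\eps_*=\eps_0$ and $|\tau_2-u_0|\leq L/\sqrt n$.

Suppose that $\sqrt n\,|M|\leq3h$ and that $\tau_2$ is not generic. By
(\ref{modulus}), the largest value on the whole square is then $\OO(L\ell/\sqrt n)$,
and it is within $LQ^{-6}$ of a value on one of $\OO(Q^2)$ fixed lines. By
Lemma~\ref{gauss}(c), this has probability at most $L\ell/(Q\sqrt n)$. Also
$\PP\{\sqrt n\,|M|\leq\sqrt\ell\}\leq L\sqrt{\ell/n}$. On these two events we use
$|r_{u,\eps}|\leq L/\ell$, and elsewhere the last part of Lemma~\ref{depth}.
Since $r_{u,\eps}(x)$ is negligible for $x\geq h$, both numbers (\ref{corr}) equal
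$$
\EE\big[r_{\tau_2,\eps_*}(-\sqrt n\,M);\ \sqrt n\,|M|\leq h,\ \tau\in J\big]
+\OO\Big(\frac{L}{Q\sqrt n}\Big).
$$
Conditionally on the grids, apply Lemma~\ref{gauss}(d), then the value of
$\int r_{u,\eps}$, then Lemma~\ref{gauss}(e). The expectation equals
$\nu_b(\varrho(u))/\sqrt n+\OO(L/(Q\sqrt n))$.
\end{proof}

\subsection{An Edgeworth expansion on the grid}\label{secgrid}

\begin{proposition}\label{grid}
There are numbers $\Gamma_m(b)$ and $\Sk_m(b)$, not depending on $n\in[m,4m]$,
such that
$$
\Pi_n\Big(b-\frac{E\,\tilde v(s)}{\sqrt{2q}};\,T_1\times T_2\Big)
=\Gamma_m(b)+\frac{\Sk_m(b)}{\sqrt n}+\OO\Big(\frac{L}{\ell^{1/4}\sqrt n}\Big).
$$
Exchanging $b^+$ and $b^-$ changes the sign of $\Sk_m$. If
$\|b^+-b^-\|\leq L/\sqrt n$, then $|\Sk_m(b)|\leq L\ell^{-1/2}$.
\end{proposition}

\begin{proof}
Put $T:=T_1\times T_2$ and $\beta(s,u):=\tilde v(s)/\sqrt{2q}$. For a function $y$
on $T\times\{+,-\}$, let
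$$
W(y):=\max_{t,\eps}\frac{y(t,\eps)-b^\eps(t)}{\beta(t)},\qquad
f(y):=\big(1-e^{W(y)}\big)_+=\PP\{y\leq b-E\beta\mid T\}.
$$
A function $y$ on the square is identified with $(t,\eps)\mapsto\eps y(t)$. If
$(t,\eps)$ is the first maximizer in $W(y)$, let $Df(y)$ be evaluation at
$(t,\eps)$ multiplied by $-\one_{\{W<0\}}e^W/\beta(t)$. This gives the derivative
of $f$ almost everywhere on every segment. As a linear form it has norm at most
$L\sqrt q$.

\smallskip
\emph{Step 1: stability of the derivative.}
Set $\omega_0:=\ell^{1/4}/\sqrt m$ and $\omega:=L\omega_0$. For a pillow $\KK$
independent of $T$, and with suprema taken over $y,y'$ within $\omega$ of $\KK$,
we claim that
\begin{equation}\label{stab}
\EE\sup\|Df(y)\|\leq L,\qquad \EE\sup\|Df(y)-Df(y')\|\leq L\ell^{-1/2}.
\end{equation}
Each ratio in $W$ moves by at most $d:=L\sqrt q\,\omega=L\ell^{-3/4}$. The
derivatives are negligible unless $-(\log m)^2\leq W(\KK)\leq d$. This forces
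$|M|\leq L/\sqrt q$, so it has probability at most $L/\sqrt q$, and the first bound
follows. On this event, if $W(\KK)<-d$ and no second ratio is within $2d$ of the
largest, only the factor $e^W$ changes. This contributes at most $Ld$ to the second
bound. So does the event $|W(\KK)|\leq d$, whose probability is at most $L\omega$.

There remain near ties. Choose a multiple $z$ of $d$ within $d$ of $-W(\KK)$;
there are at most $L/d$ possible values. For the band $b-z\beta$ we then have
$|M|\leq L\omega$, and a second site has value at least $M-L\omega$. Let
$r:=\ell^{-1/2}/q$. If this site has the opposite sign or is at distance at least
$r$ from $\tau$, Lemma~\ref{gauss}(b) bounds the probability by $L\omega^2/\sqrt r$.
Otherwise, for $i=1$ or $2$, a point of $T_i$ other than $\tau_i$ lies within $r$
of $\tau_i$. Deleting this point changes neither $M$ nor $\tau$, and the point is
independent of the others. By Lemma~\ref{gauss}(a) the probability is at most
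$Lqr\omega$. Near ties thus contribute at most
$$
L\sqrt q\cdot\frac Ld\cdot\omega\Big(\frac{\omega}{\sqrt r}+qr\Big)\leq L\ell^{-1/2},
$$
which proves (\ref{stab}).

\smallskip
\emph{Step 2: removing the ranks.}
Put $c(t,\eps):=-\eps\,\mathbb{B}_1(s)\mathbb{B}_2(u)
-\nabla b^\eps(t)\cdot(\mathbb{B}_1(s),\mathbb{B}_2(u))$ for $t=(s,u)$. By
(\ref{repr}), (\ref{coupling}) and Taylor's formula, the probability to be expanded
lies, up to a negligible term, between the numbers
$\EE f(\alpha^\circ+c/\sqrt n\pm L\ell/n)$. Given $\KK$ and $T$, the function $c$
is centered, so $\EE\,Df(\KK)[c]=0$. By (\ref{stab}), the probability equals
$\EE f(\alpha^\circ)+\OO(L/\sqrt{\ell n})$.

\smallskip
\emph{Step 3: Haar coordinates.}
Let $\mathcal{R}$ be the set of dyadic rectangles with both sides larger than
$2^{-N}$, where $N:=\lceil10\log_2m\rceil$. Let $H_R$ be the normalized tensor Haar
function of $R$. Identify $y\in\mathbb{R}^{\mathcal{R}}$ with the function
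$t\mapsto\sum_Ry_R\int_{[0,t]}H_R$. The vectors $\xi_i:=(H_R(U_i,V_i))_R$ are
centered, with identity covariance. The sum $\hat\alpha:=n^{-1/2}\sum_i\xi_i$
coincides with $\alpha^\circ$ on $T$, unless a sample coordinate and a grid point
share a dyadic interval of length $2^{-N}$. This has probability $\OO(m^{-8})$,
which is small enough to be ignored below. The corresponding truncation $\hat\KK$
of $\KK$ is a standard normal vector, and $\|\hat\KK-\KK\|\leq m^{-4}$ w.o.p.

There are $N^2$ shapes of rectangles. Write $\xi=\sum_k\xi^k$ according to shapes,
and let $v_k$ be the area of shape $k$. The vector $\xi^k$ has a single nonzero
coordinate, equal to $\pm v_k^{-1/2}$. As a function it is bounded by $1$, and
vanishes outside the rectangle containing the sample point. Hence
\begin{equation}\label{local}
\EE|\xi^k(t)|\leq v_k\quad\text{for every }t.
\end{equation}
Let $\zeta$ be an independent vector with independent $N(0,\omega_0^2/|R|)$
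coordinates. W.o.p., $\|\zeta\|\leq L\omega_0$. Since $\zeta$ is centered,
(\ref{stab}) gives
$$
|\EE f(\hat\alpha+\zeta)-\EE f(\hat\alpha)|\leq L\omega_0\ell^{-1/2}
\leq L\ell^{-1/4}/\sqrt n.
$$

\smallskip
\emph{Step 4: interpolation.}
Let $\KK''$ be an independent pillow. For $0\leq\theta\leq1$ and fixed $T$, set
$$
G_\theta:=\sqrt{1-\theta}\,\hat\KK''+\zeta,\qquad
Y_\theta:=\sqrt\theta\,\hat\alpha+G_\theta,\qquad
\Psi_\theta(y):=\EE f(y+G_\theta).
$$
Then $\frac{d}{d\theta}\EE f(Y_\theta)=\frac{1}{2\sqrt\theta}\EE\,
D\Psi_\theta(\sqrt\theta\hat\alpha)[\hat\alpha]
-\frac12\EE\,\Delta\Psi_\theta(\sqrt\theta\hat\alpha)$. Put $\eta:=\sqrt{\theta/n}$
and expand both terms around $\sqrt\theta\hat\alpha-\eta\xi_1$. The terms of order
at most two cancel. With $\xi,\xi'$ fresh independent copies of $\xi_1$, and
$z:=\eta(x\xi-\xi_1)$, this leaves
\begin{equation}\label{slepian}
\frac{d}{d\theta}\EE f(Y_\theta)=\frac\eta2\int_0^1\EE\,
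D^3\Psi_\theta(\sqrt\theta\hat\alpha+z)
\big[(1-x)\,\xi\otimes\xi\otimes\xi-\xi\otimes\xi'\otimes\xi'\big]\,dx.
\end{equation}

Let $\langle\cdot,\cdot\rangle$ be the scalar product defined by the inverse
covariance of $G_\theta$, let $|\cdot|_\theta$ be its norm, and put
$\theta':=1-\theta+\omega_0^2$. We have
\begin{equation}\label{cm}
|\xi^k|_\theta^2=\frac{1}{v_k(1-\theta)+\omega_0^2}
\leq\min\Big(\frac{1}{v_k\theta'},\frac1{\omega_0^2}\Big).
\end{equation}
Split the three arguments in (\ref{slepian}) according to shapes. In each of the
resulting terms, let $a_0$ be an argument of smallest area $v$, and let $a_1,a_2$
be the other two. A Gaussian change of variables gives
$$
D\Psi_\theta(y+z)[a_0]=\EE\big(Df(y+G_\theta)[a_0]\,
e^{\langle z,G_\theta\rangle-|z|_\theta^2/2}\big).
$$
Differentiating twice in $z$, we get
$D^3\Psi_\theta(y+z)[a_0,a_1,a_2]=\EE\big(Df(y+G_\theta)[a_0]\,\Xi(z)\big)$, where
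$$
\Xi(z):=e^{\langle z,G_\theta\rangle-|z|_\theta^2/2}
\big(\langle a_1,G_\theta-z\rangle\langle a_2,G_\theta-z\rangle
-\langle a_1,a_2\rangle\big).
$$
W.o.p., all standardized coordinates of $G_\theta$ are bounded by $\log m$. Then,
whatever the values of $\xi,\xi',\xi_1$, (\ref{cm}) gives
$|z|_\theta+|\langle z,G_\theta\rangle|\leq L\ell^{-1/4}$, and therefore
$$
|\Xi(0)|\leq\frac{L}{v\theta'},\qquad
|\Xi(z)-\Xi(0)|\leq\frac{L\ell^{-1/4}}{v\theta'}.
$$
Now integrate $a_0(t)\,\Xi$ over $\xi$ and $\xi'$, for each fixed $t$. By
(\ref{local}), the factor $1/v$ is cancelled. Summing the terms, we obtain
$$
\frac{d}{d\theta}\EE f(Y_\theta)=\frac1{\sqrt n}\,
\EE\,Df(Y_\theta)[V_\theta+V_\theta'],\qquad
\|V_\theta\|\leq\frac L{\theta'},\quad
\|V_\theta'\|\leq\frac{L\ell^{-1/4}}{\theta'}\quad\text{w.o.p.}
$$
Here $V_\theta$ collects the terms with $\Xi(0)$, and is a function of $G_\theta$
alone. Since $\xi\otimes\xi'\otimes\xi'$ is centered, for every $y$,
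$$
\EE\,Df(y+G_\theta)[V_\theta]=\tfrac14\sqrt\theta\;\EE\,D^3\Psi_\theta(y)[\xi,\xi,\xi].
$$

On $T$, both $Y_\theta$ and $K_\theta:=\sqrt\theta\,\hat\KK+G_\theta$ are within
$\omega$ of the pillow $\sqrt\theta\,\KK+\sqrt{1-\theta}\,\KK''$. By (\ref{stab})
we may drop $V_\theta'$ and replace $Y_\theta$ by $K_\theta$, at a cost of
$L\ell^{-1/4}/(\theta'\sqrt n)$. Moreover $\int_0^1d\theta/\theta'\leq L$, and
$K_\theta$ has the law of $G_0$. Integrating in $\theta$ proves the expansion,
with $\Gamma_m(b):=\EE f(G_0)$ and
\begin{equation}\label{skew}
\Sk_m(b):=\int_0^1\EE\,Df(K_\theta)[V_\theta]\,d\theta
=\frac16\,\EE\,D^3\Psi_0(0)[\xi,\xi,\xi].
\end{equation}
Exchanging $b^+$ and $b^-$ turns $\Psi_0(y)$ into $\Psi_0(-y)$, which changes the
sign of (\ref{skew}). A change of $b$ by at most $L/\sqrt n$ is a translation of
the argument of $Df$. By (\ref{stab}) it changes $\Sk_m$ by at most $L\ell^{-1/2}$.
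Comparing $b$ with $(b^+,b^+)$ gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Let $b\in\mathcal{B}(A,m)$. Apply Proposition~\ref{thin} with $S_2=[0,1]$. Truncate
its exponential variable at $(\log m)^2$, at negligible cost, call it $E_1$, and
condition on it. To the band $b_1:=b-E_1\tilde v(u)/\sqrt{2q}$, apply
Proposition~\ref{thin} in the second coordinate, and then Proposition~\ref{grid}.
By Lemma~\ref{gauss}(e), $\nu_{b_1}$ may be replaced by $\nu_b$. We obtain
\begin{equation}\label{range}
\Pi_n(b)=\gamma_m+\frac{d_m+s_m}{\sqrt n}+\OO(m^{-1/2-\kappa})
\quad\text{for}\quad m\leq n\leq4m,
\end{equation}
where $\gamma_m:=\EE\,\Gamma_m(b_1)$, $d_m:=\nu_b(\rb)$ and $s_m:=\EE\,\Sk_m(b_1)$
do not depend on $n$.

The band $b$ also belongs to $\mathcal{B}(A,m')$ for all $m'\geq m$. If
$m\leq m'\leq2m$, then (\ref{range}) holds for both $m$ and $m'$ at $n=2m$ and at
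$n=4m$. Solving these two linear relations gives
$$
\gamma_m-\gamma_{m'}=\OO(m^{-1/2-\kappa}),\qquad
(d_m+s_m)-(d_{m'}+s_{m'})=\OO(m^{-\kappa}).
$$
By dyadic summation, both sequences converge, at these rates. By (\ref{coupling})
and Lemma~\ref{gauss}(a), $\Pi_n(b)\to\Pi(b)$, so $\gamma_m\to\Pi(b)$. Next,
Lemma~\ref{gauss}(f) gives
\begin{equation}\label{quot}
\frac{\Pi(b+h\rb)-\Pi(b)}{h}=d_m+\OO(m^{-\kappa})
\quad\text{for}\quad\tfrac12m^{-1/2}\leq h\leq m^{-1/2}.
\end{equation}
These ranges of $h$ overlap, so $\mathcal{D}(b)$ exists and
$d_m=\mathcal{D}(b)+\OO(m^{-\kappa})$. Consequently $s_m$ has a limit $\Sk(b)$, and
$s_m=\Sk(b)+\OO(m^{-\kappa})$. Taking $m=n$ proves (\ref{main2}), which also shows
that $\Sk(b)$ does not depend on $A$. Then (\ref{main1}) follows from (\ref{quot}).

Assertion (iii) and the antisymmetry in (ii) come from Proposition~\ref{grid}.
Finally, reversing the order of $\pi(1),\dots,\pi(n)$ turns $\YY_n(s,u)$ into
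$-\YY_n(1-s,u)$. Hence, if $b^\pm$ are invariant under $s\mapsto1-s$, then
$\Pi_n(b^+,b^-)=\Pi_n(b^-,b^+)$. As $\KK$ is symmetric, (\ref{main1}) gives
$\Sk(b^+,b^-)=\Sk(b^-,b^+)$, so $\Sk(b)=0$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thcp}}\label{proofcp}

Take $m=n$, and first let $1/\log m\leq x\leq(\log m)^2$. Write $s=k/n$, $u=l/n$
and $y=\YY_n(s,u)$. Then $\sigma_n^{(p,\gamma)}=\max_{k,l}|\Theta|/w(s)$, where
$$
\Theta:=\sqrt n\,s(1-s)\Big[P_k\Big(u+\frac{y}{s\sqrt n}\Big)
-P_{n-k}\Big(u-\frac{y}{(1-s)\sqrt n}\Big)\Big].
$$
Both arguments lie in $[0,1]$, and there
$P_k(z)=\frac{z^{p+1}}{(p+1)!}+\frac{pz^p}{2\,p!\,k}+\OO(k^{-2})$. In particular
$|\Theta|\leq C(|y|+n^{-1/2})$.

Fix $\gamma'\in(\gamma,1/2)$. By (\ref{hoeff}) and the Gaussian tail of the
$\gamma'$-H\"older norm of $\KK$, both $|\YY_n|$ and $|\KK|$ are w.o.p.\ bounded by
$\min(s,1-s,u,1-u)^{\gamma'}\log m$. Choose $a_1=(\log m)^{-C}$ with $C$ large. Then
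$|\Theta|$, $|\YY_n|$ and $|\KK|$ are w.o.p.\ $o(xw(s))$ outside
$J_1:=[a_1,1-a_1]^2$. On $J_1$, for $|y|\leq\log m$, Taylor's formula gives
$$
\frac{\Theta}{w(s)}=g(s,u)\Big(y+\frac{c(y)}{\sqrt n}+\OO(L/n)\Big),\qquad
c(y):=\frac p2(1-2s)\Big(1+\frac{y^2}{s(1-s)u}\Big).
$$
Put $\beta:=x/g$. When $y$ is within $L/\sqrt n$ of $\pm\beta$, we have
$c(y)=c(\beta)+\OO(L/\sqrt n)$. So on $J_1$ the condition $|\Theta|\leq xw(s)$ lies
between the two conditions defined by the bands $b\pm L/n$, where
$$
b^+:=\beta-c(\beta)/\sqrt n,\qquad b^-:=\beta+c(\beta)/\sqrt n.
$$
Extend $\beta$ and $b^\pm$ from $J_1$ to the square by composing each coordinate
with a smooth nondecreasing map into $[a_1/2,1-a_1/2]$, equal to the identity on
$[a_1,1-a_1]$ and with two derivatives bounded by $L$. The extended bands belong to
$\mathcal{B}(A,n)$ for some $A=A(p,\gamma)$. They are at least a constant times
$xw(s)$, so they are w.o.p.\ respected outside $J_1$.

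Parts (i) and (iii) of Theorem~\ref{main} now place
$\PP\{\sigma_n^{(p,\gamma)}\leq x\}$ between the numbers
$\Pi(b\pm L/n+\rb/\sqrt n)$, up to $\OO(n^{-1/2-\kappa})$. Expand these around the
symmetric band $(\beta,\beta)$ by Lemma~\ref{gauss}(f). The two contributions of
$c(\beta)$ cancel, by the sign invariance in Lemma~\ref{gauss}(d). Both numbers
thus equal $G(x,n^{-1/2})+\OO(n^{-1/2-\kappa})$.

Let $h\leq m^{-1/2}$. Then $1-G((\log m)^2,h)$ is negligible. So is $G(1/\log m,h)$,
because the Brownian bridge $2\KK(1/2,\cdot)$ stays within $z$ of $0$ on $[1/2,1]$
with probability at most $Ce^{-1/(Cz^2)}$. By monotonicity in $x$, the first
expansion extends to all $x>0$.

Put $D_x(h):=(G(x,h)-G(x))/h$. For $h,h'\in[\frac12m^{-1/2},m^{-1/2}]$, we have
$D_x(h)-D_x(h')=\OO(m^{-\kappa})$ uniformly in $x>0$. Indeed, in the above range of
$x$ this is (\ref{quot}), and outside that range both terms are negligible. Hence
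$D_x(h)=G_1(x)+\OO(h^{2\kappa})$ uniformly in $x$. This gives the second expansion.
It also shows that $G_1$ is bounded, since $0\leq D_x(h)\leq1/h$.

Finally, $g\KK$ extends to a continuous centered Gaussian process on the closed
square, so $0<G(x)<1$. The function $h\mapsto\log G(x,h)$ is concave by
\cite{Borell}, and tends to $0$ as $h\to\infty$ because $\inf\varrho>0$. Its right
derivative at $0$ is therefore strictly positive. \hfill$\Box$

\subsection{Proofs of Corollaries~\ref{corind} and~\ref{corperm}}

After transforming the marginals to uniform ones, $\Delta_n=\YY_n\circ\Phi$. The
first part of Corollary~\ref{corind} is thus Theorem~\ref{thcp} with $p=\gamma=0$.
The second part is Theorem~\ref{main} for the band $(x,+\infty)$, which is
invariant under $s\mapsto1-s$.

The maximizer of $|\KK|$ is almost surely unique by Lemma~2.6 of \cite{KP}, since
the values $\eps\KK(t)$ at two distinct interior sites differ by a variable of
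positive variance. Integrate the first expansion of Theorem~\ref{thcp} over
$0<x\leq(\log n)^2$. The remaining tails are negligible, and we get
$$
\EE\,\sigma_n^{(0,0)}=\EE\sup\big(|\KK|-\rb/\sqrt n\big)_++o(n^{-1/2}).
$$
The function $\rb$ is bounded, and continuous in the open square. Hence
$h^{-1}\big(\|\KK\|-\sup(|\KK|-h\rb)_+\big)$ converges boundedly to
$\rb(\tau_1,\tau_2)$ as $h\downarrow0$. As $\tau_1$ and $\tau_2$ have the same law,
Corollary~\ref{corperm} follows. \hfill$\Box$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Some possible extensions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have not tried to optimize $\kappa$, and the true order of the remainder is
left open. Apart from the symmetric cases in Theorem~\ref{main}, we have no closed
form for $\Sk(b)$. The restriction $\gamma<1/2$ keeps the maximum away from the
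edges of the square. Weights within a slowly varying factor of $\sqrt{s(1-s)}$,
which are also considered by \cite{ABL}, are not covered. Neither are dependent or
vector-valued observations in the change-point problem.

\end{document}
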